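# The Path of Diffusion Means Determines the Distribution on Generic Compact Manifolds of Dimension at Least Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a distribution is retained by its diffusion means and diffusion Fréchet variances, viewed as functions of time. On a compact connected manifold without boundary of dimension at least two, we answer this for a residual set of smooth metrics and for all distributions simultaneously. Two distributions that share a diffusion mean, or share the variance, at infinitely many times in a compact subinterval of $(0,\infty)$ are equal. Every distribution has a unique, nondegenerate diffusion mean at all but finitely many times in such an interval. Away from the exceptional times, the Gaussian limit of either empirical curve determines the limit of the whole empirical process. Identifiability fails on the circle, on round spheres and on Riemannian products.

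## 1 Introduction

The Fréchet mean of a distribution $\mu$ on a Riemannian manifold $\mathcal M$ minimizes the expected squared distance. It is a coarse summary, shared by many distributions. Eltzner et al. (2023) replaced the squared distance by the logarithm of the heat kernel $K$. Their *diffusion $t$-means* are the minimizers of
$$F^t_\mu(x)=\int_{\mathcal M}-2t\log K(t,x,\xi)\,d\mu(\xi).$$
By the formula of Varadhan (1967), this function tends to the classical Fréchet function as $t\to0^+$.

Cao (2026) regards the minimizer $x^t_\mu$ and the minimum $V^t_\mu$ as curves in $t$, and proves limit theorems for their empirical versions uniformly in time. That work assumes that the mean is unique at every time. Its central limit theorems (CLTs) for means also assume a positive definite Hessian.

This point of view suggests a question: **how much of $\mu$ do the two curves remember?** In Euclidean space the mean curve is constant, and the variance curve carries one number. In Cao's second torus example, both curves depend only on the marginals of $\mu$. We show that such losses are exceptional among compact manifolds of dimension at least two.

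### 1.1 Overview of the Main Results

Let $\mathcal M$ be compact, connected, without boundary and of dimension $m\ge2$. We construct one residual set $\mathcal G$ of smooth metrics for which the following hold, with no assumption on the distributions.

- **Uniqueness and nondegeneracy** (Theorem 3.1). Outside a locally finite subset of $(0,\infty)$, depending on $\mu$, the diffusion $t$-mean is unique and its Hessian is positive definite.
- **Identifiability** (Theorem 4.1). If $S$ is an infinite subset of a compact interval in $(0,\infty)$, then
$$\mu,\mu'\text{ share a }t\text{-mean for all }t\in S\iff V^t_\mu=V^t_{\mu'}\text{ for all }t\in S\iff\mu=\mu'.$$
- **Complete Gaussian limits** (Theorem 5.1). On a compact interval of positive, nonexceptional times, both empirical curves satisfy a uniform CLT. Each limit process determines the entire $\mu$-Brownian bridge.

Ordinary transversality does not give these statements, because $\mu$ ranges over an infinite-dimensional set and may be adapted to the metric. We use instead that the functions $F^t_\mu$ form a bounded family in $C^\infty$ on compact intervals of positive times. As a result, no change of $\mu$ can cancel the effect of a very small but rapidly oscillating change of the metric.

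### 1.2 Related Works

Eltzner et al. (2023) prove a CLT allowing *smeariness*, that is, a rate slower than $n^{-1/2}$, and study how estimating $t$ reduces it. For Fréchet means, Arnaudon and Miclo (2014) prove uniqueness for almost every finite configuration. Huckemann and Lytchak (2026) study the density of uniqueness and of nonuniqueness. Those results fix the metric and vary the measure. Here the metric is chosen once and no measure is excluded. We know of no published identifiability theorem for the diffusion means of Eltzner et al. or for their variances.

**Sources of the method.** The idea that generic smooth functions behave quasi-analytically appears in Le Gal (2010). Lemma C.2 adapts the desingularization argument of Wilkie (1996) and the implicit function theorem of Tougeron (1972). Appendix B uses the classical geometric optics ansatz and generic simplicity of the spectrum (Uhlenbeck, 1976). Generic rational independence of the eigenvalues is proved by Fürst et al. (2026), and for domains by Privat and Sigalotti (2010); we include a short proof. Agrachev et al. (2026) prove related flexibility results for eigenfunctions.

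## 2 Setup

Let $\mathcal M$ be as in Section 1.1. The smooth metrics on $\mathcal M$ form a Baire space in the $C^\infty$ topology, so residual sets are dense. For a metric $g$, let $K$ be the heat kernel of $\frac12\Delta_g$, and put $\mathbf K^t(x,\xi)=-2t\log K(t,x,\xi)$. For a Borel probability measure $\mu$, set
$$F^t_\mu(x)=\int\mathbf K^t(x,\xi)\,d\mu(\xi),\qquad V^t_\mu=\min_xF^t_\mu(x).$$

**Definition 2.1.** A time $t>0$ is *regular for $\mu$* if the critical points of $F^t_\mu$ are nondegenerate and have pairwise distinct values. Otherwise it is *exceptional*.

At a regular time there is a unique mean $x^t_\mu$. Its Hessian is positive definite, and it depends smoothly on $t$. Given $n$ i.i.d. samples, we write $V^t_n$ for the variance of the empirical measure and $x^t_n$ for a measurable selection of its means.

Throughout, $\mathcal G$ is the intersection of the residual sets in Lemma B.3 and Proposition C.3. The main results are proved in Appendix D.

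## 3 Uniqueness and Nondegeneracy of Diffusion Means

We first show that the usual hypotheses on the mean hold automatically at most times.

**Theorem 3.1.** *Let $g\in\mathcal G$ and let $\mu$ be any probability measure.*

*(i) Every compact interval in $(0,\infty)$ contains only finitely many exceptional times.*

*(ii) For every $t>0$, the function $F^t_\mu$ has finitely many critical points. In particular, $\mu$ has finitely many diffusion $t$-means.*

**Remark 3.2.** For every metric and every small $t$, some distribution has more than one mean, by a standard topological obstruction. Otherwise $\mu\mapsto x^t_\mu$ would be continuous on a convex set. By Varadhan's formula, its restriction to point masses would be close to the identity of $\mathcal M$, hence homotopic to it. Then $\mathcal M$ would be contractible.

## 4 Identifiability from Diffusion Means and Variances

The next theorem answers the question of the introduction.

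**Theorem 4.1.** *Let $g\in\mathcal G$ and let $\mu\ne\mu'$ be probability measures. In every compact interval in $(0,\infty)$, there are only finitely many times at which $F^t_\mu$ and $F^t_{\mu'}$ have a common critical point or a common critical value.*

Thus any arc of the mean curve, however short, determines $\mu$, and so does any arc of the scalar curve $V^t_\mu$. In particular, either empirical curve determines the empirical measure.

There is also a linear version.

**Theorem 4.2.** *Let $g\in\mathcal G$, let $J$ be a compact interval of regular times for $\mu$, and let $S\subseteq J$ be infinite.*

*(i) The functions $\mathbf K^t(x^t_\mu,\cdot)$, $t\in S$, span a dense subspace of $C(\mathcal M)$.*

*(ii) The components of $\operatorname{grad}_x\mathbf K^t(x^t_\mu,\cdot)$, $t\in S$, span a dense subspace of $\{f\in C(\mathcal M):\int f\,d\mu=0\}$.*

Infinitely many times are needed.

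**Proposition 4.3.** *For any metric, let $\mu$ have infinite support and let $t_1,\dots,t_p$ be regular for $\mu$. Then some $\mu'\neq\mu$ has the same means and variances at these times.*

## 5 Uniform Central Limit Theorems and Their Gaussian Limits

Let $\mathbb G$ be the $\mu$-Brownian bridge, the centered Gaussian process on $L^2(\mu)$ with covariance $\operatorname{Cov}_\mu(f,f')$. We write tangent vectors in an orthonormal frame along the mean curve.

**Theorem 5.1.** *Let $g\in\mathcal G$, let $\mu$ be any probability measure, and let $J$ be a compact interval of regular times of positive length. Then, jointly and uniformly on $J$,*
$$\sqrt n\,\mathrm{Log}_{x^t_\mu}(x^t_n)\xrightarrow{w}Z^t:=-\big(\mathrm{Hess}_{x^t_\mu}F^t_\mu\big)^{-1}\,\mathbb G\big(\operatorname{grad}_x\mathbf K^t(x^t_\mu,\cdot)\big),$$
$$\sqrt n\,(V^t_n-V^t_\mu)\xrightarrow{w}G^t:=\mathbb G\big(\mathbf K^t(x^t_\mu,\cdot)\big).$$
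*For every $f\in L^2(\mu)$, the variable $\mathbb G(f)$ is a mean-square limit of linear combinations of the $G^t$, $t\in J$. The same holds for the components of the $Z^t$.*

The limits have the form found by Cao (2026), and the convergence is standard once $J$ is regular. The new content is the last assertion, together with Theorem 3.1, which supplies such intervals for every $\mu$.

**Corollary 5.2.** *In the setting of Theorem 5.1, the statistics*
$$\sqrt n\sup_{t\in J}|V^t_n-V^t_\mu|,\qquad\sqrt n\sup_{t\in J}d_{\mathcal M}(x^t_n,x^t_\mu)$$
*converge weakly to $\sup_J|G^t|$ and $\sup_J|Z^t|$ when the samples have law $\mu$. Under any other law, both tend to infinity almost surely.*

Each curve therefore gives a goodness-of-fit test that is consistent against all alternatives.

## 6 Examples

### 6.1 Circle

Every metric on the circle is round. For circumference $2\pi$, one has (Cao, 2026, Section 6.3)
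$$\log K(t,x,\xi)=c(t)+\sum_{k\ge1}\frac{(-1)^{k+1}}{k\sinh(kt/2)}\cos k(x-\xi).$$
The densities $(1+a\cos\xi)/2\pi$ with $0<a\le1$ all have mean $0$ at every time. Rotating a distribution preserves its variance curve. Hence the assumption $m\ge2$ is necessary.

### 6.2 Sphere

On the round $\mathbb S^m$ with $m\ge2$, consider the density proportional to $1+\frac12\xi_0+\varepsilon\xi_1\xi_2$. By the Funk–Hecke formula,
$$F^t_\mu(x)=c_0(t)-c_1(t)x_0+\varepsilon c_2(t)x_1x_2,$$
where $c_1>0$ because $K$ decreases with distance. On a given compact interval of positive times, all small $\varepsilon$ give the same mean and the same variance. Moreover, the uniform distribution has no regular time.

### 6.3 Torus and Other Products

On a Riemannian product, $\log K$ is a sum over the factors, so $F^t_\mu$ depends only on the marginals. Theorem 4.1 shows that an arbitrarily small smooth change of metric can remove this loss.

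## 7 Discussion

For a generic metric in dimension at least two, the diffusion mean is a location statistic at each time and a complete description of the distribution as time varies.

The proof uses Baire's theorem and exhibits no explicit metric in $\mathcal G$. It gives no stability estimate for recovering $\mu$. It also concerns positive times only, and does not exclude accumulation of exceptional times at $0$ or $\infty$.

## 8 AI Usage Disclosure

This paper, including its proofs, was written by an AI model and has not been independently refereed.

## References

- Agrachev, A., N. Da Ponte, A. Lerario and M. Testa (2026). Flexibility of Laplace–Beltrami eigenfunctions under metric variation. arXiv:2611.03568.
- Arnaudon, M. and L. Miclo (2014). Means in complete manifolds: uniqueness and approximation. *ESAIM Probab. Stat.* 18.
- Aronszajn, N. (1957). A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. *J. Math. Pures Appl.* 36.
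- Cao, Y. (2026). Uniform limit theorems for diffusion means on compact Riemannian manifolds. arXiv:2601.02832.
- Eltzner, B., P. Hansen, S. Huckemann and S. Sommer (2023). Diffusion means in geometric spaces. *Bernoulli* 29.
- Fürst, O., E.-M. Hekkelman and M. Leimbach (2026). Generic properties of the Laplace spectrum and eigenfunctions. arXiv:2610.40859.
- Huckemann, S. and A. Lytchak (2026). Dense uniqueness and dense nonuniqueness of Fréchet means. arXiv:2610.11946.
- Kato, T. (1976). *Perturbation Theory for Linear Operators*. Springer.
- Le Gal, O. (2010). A generic condition implying o-minimality for restricted $C^\infty$-functions. *Ann. Fac. Sci. Toulouse* 19.
- Privat, Y. and M. Sigalotti (2010). The squares of the Laplacian-Dirichlet eigenfunctions are generically linearly independent. *ESAIM Control Optim. Calc. Var.* 16.
- Ruiz, J. (1993). *The Basic Theory of Power Series*. Vieweg.
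- Tougeron, J.-C. (1972). *Idéaux de fonctions différentiables*. Springer.
- Uhlenbeck, K. (1976). Generic properties of eigenfunctions. *Amer. J. Math.* 98.
- Varadhan, S. R. S. (1967). On the behavior of the fundamental solution of the heat equation with variable coefficients. *Comm. Pure Appl. Math.* 20.
- Wilkie, A. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9.

## Appendix A Notations

We fix a finite atlas and write $\partial_x$ for coordinate derivatives. For a finite signed measure $\nu$, put
$$L_\nu(t,x)=\int\log K(t,x,\xi)\,d\nu(\xi),$$
so that $F^t_\mu=-2tL_\mu$. The kernel is positive and extends holomorphically to $\operatorname{Re}t>0$. Hence $L_\nu$ and its spatial derivatives are real analytic in $t$.

As $\omega\to\infty$, we write $f=O_\omega(\epsilon)$ if
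$$|\partial_t^l\partial_x^\alpha f|\le C_{l,\alpha}\,\epsilon\,\omega^{|\alpha|}\quad\text{for all }l,\alpha,$$
uniformly in $x$ and $\xi$ and locally uniformly in $t>0$. Derivatives in a second point $y$ count like those in $x$. For a complex quantity $f_\omega$, set
$$\mathfrak R(f_\omega)=\operatorname{Re}\big(f_\omega+(1+i)f_{2\omega}\big).$$

## Appendix B Technical Results from Riemannian Geometry

### B.1 Oscillating Variations of the Metric

Take a chart, a cutoff $\chi$ supported in it, and one-forms $\zeta\ne0$ and $\tau$ with constant coefficients in that chart. Put $e_\omega=e^{i\omega\zeta\cdot x}$ and
$$H=\chi\big(|\tau|^2\zeta\otimes\zeta+|\zeta|^2\tau\otimes\tau-\langle\zeta,\tau\rangle(\zeta\otimes\tau+\tau\otimes\zeta)\big).$$
This is $\chi|\zeta\wedge\tau|^2$ times the orthogonal projection onto the span of $\zeta$ and $\tau$. In particular, $H\zeta=\frac12(\operatorname{tr}H)\zeta$.

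The variation of the Laplacian in a direction $h$ is
$$\dot\Delta f=-\langle h,\nabla^2f\rangle-\langle\operatorname{div}h-\tfrac12d\operatorname{tr}h,df\rangle.$$
For $h=e_\omega H$ the terms of size $\omega$ cancel, and $\dot\Delta=-e_\omega T$, where
$$Tf=\langle H,\nabla^2f\rangle+\langle b,df\rangle,\qquad b=\operatorname{div}H-\tfrac12d\operatorname{tr}H.$$

We have $e_\omega^{-1}\Delta e_\omega=(i\omega)^2|\zeta|^2+i\omega X+\Delta$ with $X=2\nabla_{\zeta^\sharp}+\Delta(\zeta\cdot x)$. Define
$$D_1=0,\qquad D_2=|\zeta|^{-2}T,\qquad D_{k+1}=-|\zeta|^{-2}\big(XD_k+[\Delta,D_{k-1}]\big)\quad(k\ge2).$$
The operator $D_k$ kills constants and has order at most $k$. Its part of order $k$ has symbol
$$(-2\langle\zeta,p\rangle)^{k-2}H(p,p)\,|\zeta|^{2-2k}.\tag{B.1}$$
For an integer $A\ge2$, let $B_\omega=e_\omega\sum_{k=2}^A(i\omega)^{-k}D_k$. By construction, for $f$ bounded in $C^\infty$,
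$$[\Delta,B_\omega]f=e_\omega Tf+O_\omega(\omega^{1-A}).\tag{B.2}$$

With all operators acting in $x$, define
$$a_k[\nu]=\int\frac{D_kK}{K}\,d\nu,\qquad Q_\nu=\int\frac{\nabla^2K}{K}\,d\nu.$$
Then
$$|\zeta|^2a_2[\nu]=\langle H,Q_\nu\rangle+\langle b,\partial_xL_\nu\rangle,\qquad\operatorname{tr}Q_\nu=2\partial_tL_\nu.\tag{B.3}$$

**Lemma B.1.** *Let $f=e^{t_0\Delta/2}\theta$, where $t_0>0$ and $\theta$ is a finite signed measure. Let $\chi=1$ near $x_0$. If $df(x_0)=0$ and $D_kf(x_0)=0$ for all $k,\zeta,\tau$, then $\theta$ is a multiple of the volume measure.*

*Proof.* We first show that $\Delta f$ vanishes to infinite order at $x_0$.

Let $m=2$ and $\zeta\wedge\tau\ne0$. Then $H$ is a multiple of $g$ and $b=0$. Hence $D_k=D'_k\Delta$, where the principal symbol of $D_k'$ at $x_0$ is a nonzero multiple of $\langle\zeta,p\rangle^{k-2}$. If $\Delta f$ had a lowest Taylor term $P$, of degree $r$, then $D_{r+2}f(x_0)=0$ would give $P(\zeta^\sharp)=0$ for all $\zeta$, a contradiction.

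Let $m\ge3$, and suppose that $f-f(x_0)$ has a lowest Taylor term $P$, of degree $r\ge2$. By (B.1), the equations $D_rf(x_0)=0$ say that $P$ is harmonic on every two-dimensional subspace. Its restriction to the unit sphere therefore satisfies $\nabla^2P=-r^2P\,g_{\mathbb S^{m-1}}$. Taking the divergence gives $(m-2)(r^2-1)\,dP=0$ on the sphere. So $P$ is constant there, hence zero, a contradiction.

By the heat equation, all derivatives of $\Delta e^{t\Delta/2}\theta$ now vanish at $(t_0,x_0)$. By analyticity in $t$, all its spatial derivatives vanish at $x_0$ for every $t>0$. Thus each eigencomponent of $\theta$ with nonzero eigenvalue vanishes to infinite order at $x_0$. Such an eigenfunction is zero (Aronszajn, 1957). ∎

### B.2 Estimates for the Logarithmic Heat Kernel

Fix a metric $g_0$, and form $H$, $B_\omega$ and $a_k$ with it. Put $\eta=\omega^{-A}$ and consider metrics
$$g_\omega=g_0+\eta\,\mathfrak R(e_\omega H)+r_\omega,\qquad\|r_\omega\|_{C^N}=O(\omega^{-N})\ \text{ for every }N.\tag{B.4}$$

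**Lemma B.2.** *There is $C_0$, depending only on $m$, such that for $A>C_0$ we have $K_{g_\omega}-K_{g_0}=O_\omega(\eta\omega^{C_0})$ and*
$$L^{g_\omega}_\nu=L^\flat_\nu+\eta\,\mathfrak R\Big(e_\omega\sum_{k=2}^A(i\omega)^{-k}a_k[\nu]\Big)+O_\omega(\eta^2\omega^{C_0}).$$
*Here every derivative of $L^\flat_\nu-L^{g_0}_\nu$ is $O(\eta\omega^{C_0})$. The estimates are uniform on a given compact interval of positive times and for $\nu$ bounded in total variation.*

*Proof.* For some $k=k(m)\ge2$, the operators $\Delta_g:W^{p+2,2}\to W^{p,2}$, $|p|\le m+2$, depend analytically on $g\in C^k$. By perturbation theory for holomorphic semigroups (Kato, 1976, Chapter IX), $e^{t\Delta_g/2}:W^{p,2}\to W^{p+2,2}$ is analytic in $(g,t)$ for $t>0$ and $g$ near $g_0$. Composing $m$ such maps leads from $W^{-m,2}$ to $W^{m,2}$. So $K_g$ is analytic in $(g,t)$ with values in continuous kernels.

Let $\dot K$ be its derivative in the direction $\mathfrak R(e_\omega H)$, and write $K_{g_\omega}=K_{g_0}+\eta\dot K+R$. For every $l$, in the supremum norm,
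$$\partial_t^l\dot K=O(\omega^k),\qquad\partial_t^lR=O(\eta^2\omega^{2k}).$$

By (B.2), the function $U=\dot K-\mathfrak R(B_\omega K_{g_0})$ solves the heat equation of $g_0$ with source $O_\omega(\eta\omega)$. Choose $t_1>0$ below the given interval, and put $U^\flat=e^{(t-t_1)\Delta_{g_0}/2}U(t_1)$. By smoothing, every derivative of $U^\flat$ in $(t,x)$ is $O(\omega^k)$ away from $t_1$. Duhamel's formula and boundedness of the heat semigroup on each $C^j$ give $U-U^\flat=O_\omega(\eta\omega)$. In particular, $\dot K=O_\omega(\omega^k)$.

It follows that
$$(2\partial_t-\Delta_{g_\omega})R=(\Delta_{g_\omega}-\Delta_{g_0}-\eta\dot\Delta)K_{g_0}+\eta(\Delta_{g_\omega}-\Delta_{g_0})\dot K=O_\omega(\eta^2\omega^{k+2}).$$
In the variables $(\omega^2t,\omega x)$, this parabolic operator has coefficients bounded in $C^\infty$. Interior estimates, applied to each $\partial_t^lR$, give $R=O_\omega(\eta^2\omega^{2k})$.

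Finally, expand the logarithm to first order and integrate against $\nu$. The lemma follows with $C_0=2k$ and $L^\flat_\nu=L^{g_0}_\nu+\eta\int(U^\flat/K_{g_0})\,d\nu$. ∎

### B.3 Absence of Stationary Critical Points

**Lemma B.3.** *For a residual set of metrics, the following holds for every probability measure $\mu$ and every point $x_0$. The function $t\mapsto L_\mu(t,x_0)$ is not constant, and $t\mapsto\partial_xL_\mu(t,x_0)$ is not identically zero.*

*Proof.* For each $p$, the first $p$ nonzero eigenvalues $\lambda_j$ of $-\Delta$ are simple on an open dense set of metrics (Uhlenbeck, 1976). On this set the normalized eigenfunctions $\phi_j$ locally depend smoothly on $g$.

*Step 1: the map $g\mapsto(\phi_j(x))_{j\le p}$ is a submersion for every $x$.* In the direction $e_\omega H$,
$$(\Delta+\lambda_j)\dot\phi_j=e_\omega T\phi_j-\dot\lambda_j\phi_j.$$
The numbers $\dot\lambda_j$, $\int\dot\phi_j\phi_j$ and $\int\phi_jB_\omega\phi_j$ are nonstationary oscillatory integrals, so they decay faster than any power of $\omega$. By (B.2), simplicity and elliptic estimates,
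$$\dot\phi_j=B_\omega\phi_j+O(\omega^{1-A})\quad\text{in }C^1.\tag{B.5}$$
Suppose that $\sum c_j\dot\phi_j(x)=0$ for all variations, and let $f=\sum c_j\phi_j$. Since $A$ is arbitrary, all $D_kf(x)$ vanish. Variations by diffeomorphisms give $df(x)=0$. Lemma B.1 yields $c=0$.

*Step 2: generically, at most $m$ of the $\phi_j$ vanish at any point.* By compactness, a finite-dimensional family of metrics gives the submersion at all $x$. By parametric transversality, any fixed $m+1$ eigenfunctions have no common zero for an open dense set of metrics. We intersect these countably many sets.

*Step 3: generically, the $\lambda_j$ are rationally independent.* Suppose that a nontrivial relation $\sum k_j\lambda_j=0$ holds on an open set of metrics. Put $\Sigma=\sum k_j\,d\phi_j\otimes d\phi_j$ and $f=\sum k_j\lambda_j\phi_j^2$. The formula
$$\dot\lambda_j=\int\big\langle h,\tfrac12(|d\phi_j|^2-\lambda_j\phi_j^2)g-d\phi_j\otimes d\phi_j\big\rangle$$
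gives $2\Sigma=(\operatorname{tr}\Sigma-f)g$, and hence $(m-2)\Sigma=fg$.

Differentiate this identity in the direction $e_\omega H$. By (B.5), $\dot\Sigma$ and $\dot f$ are $O(1/\omega)$, so $fH=0$. Thus $f=0$ for all metrics in the open set, which contradicts Step 1.

*Step 4: conclusion.* Let $v=\operatorname{vol}(\mathcal M)$. For large $t$, expand the logarithm of
$$vK=1+v\sum_je^{-\lambda_jt/2}\phi_j(x)\phi_j(\xi).$$
This writes $L_\mu$ as a Dirichlet series in $t$, absolutely convergent in $C^1(\mathcal M)$. By Step 3, the coefficient of $e^{-\lambda_jt}$ is
$$-\tfrac12v^2\phi_j(x)^2\int\phi_j^2\,d\mu.$$
Apply Step 2 at $x_0$ and at one point of $\operatorname{supp}\mu$. The coefficient is nonzero at $x_0$ for all but at most $2m$ indices, which proves the first assertion.

If $\partial_xL_\mu(\cdot,x_0)=0$, then $d\phi_j(x_0)=0$ for all but finitely many $j$. A derivative of $\delta_{x_0}$ would then be a finite sum of eigenfunctions, which is impossible. ∎

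## Appendix C Technical Results on Formal Arcs

### C.1 Arcs and Functionals

An *arc* is a tuple $\gamma(s)$ of real formal power series. For a function $f$ smooth near $\gamma(0)$, we write $f\equiv0$ if the Taylor series of $f$, composed with $\gamma$, vanishes. Let $\mathbb F=\mathbb R((s))$.

**Lemma C.1.** *If $0$ is a nonisolated common zero of finitely many smooth functions $f_a$, then there is a nonconstant arc through $0$ along which all $f_a\equiv0$.*

*Proof.* We use the formal real Nullstellensatz (Ruiz, 1993, Chapter IV). It states that if $f\in\mathbb R[[z]]$ vanishes on every arc through $0$ on which an ideal vanishes, then the ideal contains $f^{2p}$ plus a sum of squares, for some $p\ge1$.

If no nonconstant arc exists, this applies to $f=|z|^2$ and the ideal generated by the Taylor series of the $f_a$. Truncating the resulting identity gives $|z|^{4p}\le C|z|^{4p+1}$ at common zeros near $0$. So $0$ is isolated. ∎

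From now on $z=(t,x,y)\in(0,\infty)\times\mathcal M^2$. When $x(0)=y(0)$, we use the same chart for both points. Given finite signed measures $\nu_1,\nu_2$, a *functional* is an expression
$$E(z)=\Phi\big(z,\ (\partial^\alpha L_{\nu_j}(t,x)),\ (\partial^\alpha L_{\nu_j}(t,y))\big).$$
It involves finitely many space-time derivatives, and $\Phi$ is real analytic near the value of its arguments at $\gamma(0)$. Functionals are closed under sums, products and partial derivatives.

**Lemma C.2.** *Every arc $\gamma$ agrees to any prescribed order with an arc $\tilde\gamma$ such that:*

*(i) every functional that vanishes along $\gamma$ vanishes along $\tilde\gamma$;*

*(ii) $\tilde\gamma$ solves a square system $G(s,z)=0$ with $\det\partial_zG(s,\tilde\gamma(s))\ne0$, in which each $G_a$ is a functional, or a coordinate minus a polynomial in $s$.*

*Proof.* Let $\mathfrak p$ be the set of functionals vanishing along $\gamma$. Choose $G'=(G_1,\dots,G_k)$ in $\mathfrak p$ whose differentials along $\gamma$ form a basis of the $\mathbb F$-span of $\{dE:E\in\mathfrak p\}$. Split $z=(z',z'')$ so that $\delta=\det\partial_{z'}G'$ has finite order $p$ along $\gamma$. The vector fields
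$$V_j=\delta\,\partial_{z''_j}-\big(\operatorname{adj}(\partial_{z'}G')\,\partial_{z''_j}G'\big)\cdot\partial_{z'}$$
annihilate $G'$. Hence they preserve $\mathfrak p$.

Take $r>p$ large and a polynomial $P''=\gamma''+O(s^{r+p+1})$. Consider
$$\gamma_\lambda=\big(\gamma'+s^rY,\ \gamma''+\lambda(P''-\gamma'')\big).$$
After multiplication by $s^{-r-p}\operatorname{adj}\partial_{z'}G'(\gamma)$, the equation $G'(\gamma_\lambda)=0$ becomes $cY+s\Psi(s,\lambda,Y)=0$. Here $c\ne0$, and $\Psi$ has entries in $\mathbb R[\lambda,Y][[s]]$. The equation has a unique solution over $\mathbb R[\lambda][[s]]$, and $\gamma_0=\gamma$.

For $E\in\mathfrak p$, the chain rule gives
$$\delta(\gamma_\lambda)\,\partial_\lambda\big(E(\gamma_\lambda)\big)=\sum_j(P''-\gamma'')_j\,(V_jE)(\gamma_\lambda).$$
Since $\delta(\gamma_0)\neq0$, induction shows that all $E(\gamma_\lambda)$, $E\in\mathfrak p$, are divisible by every power of $\lambda$. They therefore vanish. Take $\tilde\gamma=\gamma_1$ and $G=(G',z''-P''(s))$. ∎

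### C.2 Identities along Arcs for Generic Metrics

Choose $\chi$ equal to $1$ near $x(0)$, and equal to $0$ near $y(0)$ if $y(0)\ne x(0)$. A fixed countable family of cutoffs suffices for this. The *symbol* $\sigma(E)$ is obtained by linearizing $\Phi$, replacing the variation of $\partial^\alpha L_\nu(t,x)$ by
$$e_\omega^{-1}\,\partial^\alpha\Big(e_\omega\sum_{k\ge2}(i\omega)^{-k}a_k[\nu]\Big)(t,x),$$
and setting all other variations to zero. It is a formal Laurent series in $(i\omega)^{-1}$ with real coefficients. Define $\sigma'(E)$ in the same way using $y$.

**Proposition C.3.** *For a residual set of metrics, the following holds for all $\nu_1,\nu_2$. Let $\gamma=(t,x,y)$ be an arc with $x(s)\ne y(s)$ as formal arcs, with $x(s)$ nonconstant, and with*
$$q:=\operatorname{ord}(x-x(0))\le\operatorname{ord}(y-y(0)).$$
*If a functional satisfies $E\equiv0$ and $dE\equiv0$, then $\sigma(E)\equiv0$ for all $\zeta,\tau$.*

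*Proof.* We cover the metrics for which this fails by countably many nowhere dense sets.

*Step 1: a nonpolynomial response.* Suppose that $\sigma(E)\not\equiv0$. This is an open condition on $(\zeta,\tau)$. We may therefore take them rational, with the coefficient $\beta$ of $s^q$ in $\zeta\cdot x(s)$ nonzero. If $x(0)=y(0)$, we also require $\zeta\cdot(y-x)\ne0$. Along $\gamma$, define
$$W=e^{i\omega\zeta\cdot(x(s)-x(0))}\sigma(E)+e^{i\omega\zeta\cdot(y(s)-y(0))}\sigma'(E)=\sum_{k,j}c_{kj}(i\omega)^{-k}s^j.$$
The $c_{kj}$ are real. The second term is absent when $x(0)\neq y(0)$, and in that case we put $\beta'=0$ below.

Substituting $\omega=\rho^{-q}$ and $s=\rho u$ gives
$$W=\sum_{w\ge w_0}\rho^wW_w(u),\qquad W_w=e^{i\beta u^q}\pi_w(u)+e^{i\beta'u^q}\pi'_w(u),$$
where $\pi_w,\pi'_w$ are polynomials and $\beta'$ is real.

Some $W_w$ is not a polynomial. To see this, suppose that all are. If $\beta'\ne\beta$, then every $\pi_w$ vanishes, so $\sigma(E)\equiv0$. If $\beta'=\beta$, then $W=0$, so $\sigma'\ne0$ and
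$$\sigma'\,\partial_s\sigma-\sigma\,\partial_s\sigma'=i\omega\,\zeta\cdot(\dot y-\dot x)\,\sigma\sigma'.$$
This is impossible, because the right side has higher degree in $\omega$.

From now on, $w$ is the first index for which $W_w$ is not a polynomial. The terms $W_{w'}$ with $w'\le w$ depend only on a finite jet of $\gamma$. By Lemma C.2, we may thus assume that $\gamma$ solves a system $G=0$ as in that lemma, with $\det\partial_zG=cs^p+O(s^{p+1})$ and $c\neq0$. Fix $r>\max(p,q)$ such that those terms depend only on the $r$-jet of $\gamma$.

*Step 2: uniform bounds.* We sort counterexamples into countably many classes. Within a class we fix the charts, $\chi,\zeta,\tau,q,w,p,r$, the derivatives entering $E$ and $G$, and whether $x(0)=y(0)$. For a fixed integer $N$ we also require the following.

- The total variations of the $\nu_j$, the $r$-jet of $\gamma$, and $1/|c|$ are bounded by $N$.
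- The point $\gamma(0)$ lies in a fixed compact subset of the charts on which the conditions on $\chi$ hold.
- The analytic functions defining $E$ and $G$ are holomorphic and bounded by $N$ on polydiscs of radius $1/N$ about their base points.
- The tuple $(\beta,\beta',\pi_w,\pi_w')$ lies in a fixed compact set on which $W_w$ is not a polynomial.

In a class, the degrees of $\pi_{w'}$ and $\pi'_{w'}$ for $w'\le w$ are bounded by some $N'$. If $W_{w'}$ is a polynomial, its degree is at most $N'$. Being a polynomial is therefore a closed condition, so countably many compact sets suffice in the last requirement.

Suppose that the metrics of one class are dense in an open set, and take $g_0$ in that set. Fix $A$ large. For all large integers $\omega$, the metric $g_0+\eta\mathfrak R(e_\omega H)$ lies in the open set. So the class contains a metric $g_\omega$ of the form (B.4). Choose a counterexample for each $g_\omega$, put $\vartheta=\omega\zeta\cdot x(0)$, and translate coordinates so that $\gamma(0)=0$.

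Write $\epsilon=\eta\omega^C$, where $C$ may increase from line to line but *does not depend on $A$*. Bounds on formal series are meant coefficient by coefficient as $\omega\to\infty$. Lemma B.2 gives
$$E=E^\flat+\eta E^1+O_\omega(\epsilon^2),\qquad\eta E^1=O_\omega(\epsilon),\qquad G=G^\flat+O_\omega(\epsilon).\tag{C.1}$$
The series $E^\flat$ and $G^\flat$ are formed from $L^\flat$, and they are bounded. The term $E^1$ equals $\mathfrak R\big(e_\omega(x)\sigma+e_\omega(y)\sigma'\big)$, with the symbols formed from $L^\flat$ and from the $a_k$ of $g_0$ for $k\le A$.

*Step 3: approximation by a bounded arc.* Write $\gamma=P+s^rY(s)$, where $P$ is the Taylor polynomial of degree $r$ and $Y(0)=0$. Let $\Lambda(s)$ be the Taylor polynomial of degree $p$ of $\operatorname{adj}\partial_zG(s,\gamma(s))$. It is bounded when $A$ is large. For a series $\Gamma(s,z)$, obtain $\widehat\Gamma(s,Y)$ from
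$$s^{-r-p}\Lambda(s)\,\Gamma\big(s,P(s)+s^rY\big)$$
by deleting the negative powers of $s$ and the constant term.

For $\Gamma=G$, the displayed expression equals
$$s^{-r-p}\Lambda G(s,P)+(c\,\mathrm{Id}+O(s))Y+O(s^{r-p}|Y|^2).$$
It vanishes at $Y=Y(s)$, so its first term is $O(s)$ and nothing is deleted. Thus $\widehat G(s,Y(s))=0$ and $\partial_Y\widehat G(0,0)=c\,\mathrm{Id}$.

The spatial components of $P+s^rY$ are divisible by $s^q$. After setting $s=\rho u$, they stay bounded when multiplied by $\omega$. Hence (C.1) gives
$$(\widehat G-\widehat{G^\flat})(\rho u,Y)=O(\epsilon),$$
and $\widehat{G^\flat}(s,Y)$ is bounded.

In the formal implicit function theorem, each coefficient of the solution is a polynomial in the inverse Jacobian and finitely many coefficients of the equation. Therefore $\widehat{G^\flat}=0$ has a bounded solution $Y^\flat(s)$ with $Y^\flat(0)=0$, and
$$Y(\rho u)-Y^\flat(\rho u)=O(\epsilon).$$
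The arc $\gamma^\flat=P+s^rY^\flat$ is bounded and has the same $r$-jet as $\gamma$.

*Step 4: contradiction.* In the variables $(t,\omega x,\omega y)$, the series $E$ and the arcs $\gamma(\rho u)$ and $\gamma^\flat(\rho u)$ are bounded. The two arcs differ by $O(\epsilon)$. Since $E$ and $dE$ vanish along $\gamma$,
$$E(\gamma^\flat(\rho u))=O(\epsilon^2)=o(\eta\rho^w)$$
when $A$ is large.

Take $j>\max(N',qA+w)$ such that $k=(w-j)/q$ is an integer. The coefficient of $u^j$ in $E^\flat(\gamma^\flat(\rho u))$ is $O(\rho^j)=o(\eta\rho^w)$. By (C.1), the coefficient of $u^j$ in $E^1(\gamma^\flat(\rho u))$ is therefore $o(\rho^w)$.

We now compute this last coefficient. The polynomials $\pi_{w'},\pi'_{w'}$ with $w'\le w$ involve only finitely many derivatives, whose number does not depend on $A$. They change by $O(\epsilon)$ when $(g_\omega,L,\gamma)$ is replaced by $(g_0,L^\flat,\gamma^\flat)$. For large $A$, truncating the symbols does not affect them. As $j>N'$, the indices $w'<w$ contribute $O(\epsilon\rho^{w_0})=o(\rho^w)$. The indices $w'>w$ contribute $O(\rho^{w+1})$. The remaining index $w$ gives
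$$c_{kj}\Big(\operatorname{Re}\big(i^{-k}e^{i\vartheta}\big)+2^{-k}\operatorname{Re}\big(i^{-k}(1+i)e^{2i\vartheta}\big)\Big)\longrightarrow0.$$

Pass to a subsequence along which $e^{i\vartheta}$ and $(\beta,\beta',\pi_w,\pi'_w)$ converge. The limiting $W_w$ is not a polynomial, so infinitely many of the limiting $c_{kj}$ are nonzero. The limiting bracket thus vanishes for two values of $k$ that are congruent modulo $4$. Both real parts must then vanish. The first forces $e^{2i\vartheta}=\pm1$, which makes the second equal to $\pm1$. This contradiction shows that every class is nowhere dense. ∎

**Corollary C.4.** *For the metrics and arcs of Proposition C.3, suppose that $E_a\equiv0$ and $\sum c_a\,dE_a\equiv0$ with $c_a\in\mathbb F$. Then $\sum c_a\sigma(E_a)\equiv0$.*

*Proof.* By Cramer's rule, the relations $(c_a)$ are spanned over $\mathbb F$ by relations whose entries are functionals evaluated along $\gamma$. For these, apply Proposition C.3 to $\sum c_aE_a$. ∎

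### C.3 Vanishing Symbols

**Lemma C.5.** *For any metric, let $(t(s),x(s))$ be a nonconstant arc and let $c_1,c_2\in\mathbb R[[s]]$. Suppose that $\sum c_j\partial_xL_{\nu_j}\equiv0$, and that $\sum c_ja_k[\nu_j]\equiv0$ for all $k,\zeta,\tau$. Then $c_1(s)\nu_1+c_2(s)\nu_2=0$.*

*Proof.* Let $K_s$ be the formal expansion of $K(t(s),x(s),\cdot)$, and write
$$\frac{c_1\nu_1+c_2\nu_2}{K_s}=\sum_l\theta_ls^l$$
with finite signed measures $\theta_l$. Multiples of the volume measure contribute nothing to the assumed identities, because $\partial_x$ and $D_k$ kill constants. If $\theta_l$ were the first coefficient that is not such a multiple, the coefficient of $s^l$ in those identities would contradict Lemma B.1. Hence
$$c_1\nu_1+c_2\nu_2=\kappa(s)K_s\operatorname{vol}\qquad\text{for some }\kappa\in\mathbb R[[s]].$$

Suppose that $\kappa\ne0$. Then the measures with densities $K_s$, $\partial_sK_s$ and $\partial_s^2K_s$ lie in $\mathbb F\nu_1+\mathbb F\nu_2$, so they are linearly dependent over $\mathbb F$. By the heat equation, these densities come from spatial differential operators applied to $K$ along the arc. The orders of the operators are exactly $0,2,4$ if $t(s)$ is nonconstant, and $0,1,2$ otherwise.

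We obtain a relation $\sum_\alpha p_\alpha(s)\,\partial_x^\alpha K\equiv0$ with coefficients not all zero. Divide by the lowest power of $s$ that occurs and set $s=0$. Then $e^{t(0)\Delta/2}$ annihilates a nonzero distribution supported at $x(0)$. This contradicts injectivity of the heat semigroup. ∎

## Appendix D Proofs

### D.1 Arcs of Critical Points

**Proposition D.1.** *Let $g\in\mathcal G$, let $\mu$ be a probability measure, and let $\nu$ be a finite signed measure. Suppose that $\partial_xL_\mu\equiv0$ along a nonconstant arc $(t(s),x(s))$.*

*(i) The matrix $\mathsf H=\partial_x^2L_\mu$ is invertible over $\mathbb F$, and both $t(s)$ and $x(s)$ are nonconstant.*

*(ii) If $L_\nu\equiv0$, then $\nu=0$.*

*(iii) If $\partial_xL_\nu\equiv0$, then $\nu$ is a multiple of $\mu$.*

*(iv) If a probability measure $\mu'$ and an arc $y(s)$ satisfy $\partial_yL_{\mu'}(t,y)\equiv0$ and $L_{\mu'}(t,y)\equiv L_\mu(t,x)$, then $y(s)=x(s)$.*

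*Proof.* By Lemma B.3 and analyticity in $t$, the arc $x(s)$ is nonconstant. In (i)–(iii) we apply Appendix C with $y$ a constant different from $x(0)$.

**(i)** First, $\partial_tL_\mu\not\equiv0$. Otherwise Proposition C.3 would apply to $L_\mu-L_\mu(t(0),x(0))$, and Lemma C.5 would give $\mu=0$.

For a symmetric tensor $R$ along the arc, $\langle H,R\rangle$ is an element of the integral domain $\mathbb F[\zeta,\tau]$. Inserting pairs from an orthonormal coframe and summing shows that
$$\langle H,R\rangle=0\ \text{ for all }\zeta,\tau\quad\Longrightarrow\quad\operatorname{tr}R=0.\tag{D.1}$$
By (B.3), $|\zeta|^2a_2[\mu]=\langle H,Q_\mu\rangle$ is therefore a nonzero polynomial. We also record that
$$\sigma(\partial_t^lL_\nu)=O(\omega^{-2}),\qquad\sigma(\partial_t^l\partial_xL_\nu)=(i\omega)^{-1}\zeta\,\partial_t^la_2[\nu]+O(\omega^{-2}).\tag{D.2}$$

Suppose that $\mathsf Hc=0$ with $0\ne c\in\mathbb F^m$. Then $c\cdot d(\partial_xL_\mu)=\kappa\,dt$ for some $\kappa\in\mathbb F$. If $t(s)$ is nonconstant, pairing with the velocity of the arc gives $\kappa=0$. If $t(s)$ is constant, then $t-t(0)$ is a vanishing functional with zero symbol.

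In both cases Corollary C.4 gives $c\cdot\sigma(\partial_xL_\mu)\equiv0$. By (D.2), $(c\cdot\zeta)\langle H,Q_\mu\rangle=0$, a contradiction. So $\mathsf H$ is invertible. Finally, $t(s)$ is nonconstant, since otherwise $\mathsf H\dot x=0$.

We note a consequence. Let $E(t,x)$ be a scalar or vector functional with $E\equiv0$, and put $\mathsf N=(\partial_xE)\mathsf H^{-1}$. The form $dE-\mathsf N\,d(\partial_xL_\mu)$ has no spatial part and annihilates the velocity, so it vanishes. By Corollary C.4,
$$\sigma(E)\equiv\mathsf N\,\sigma(\partial_xL_\mu).\tag{D.3}$$

**(ii)** Take $E=L_\nu$. Comparing the coefficients of $(i\omega)^{-1}$ in (D.3) gives $\mathsf N=0$. Hence $\partial_xL_\nu\equiv0$ and $\sigma(L_\nu)\equiv0$. Lemma C.5 gives $\nu=0$.

**(iii)** Put
$$\Omega=\partial_tL_\mu\,\partial_xL_\nu-\partial_tL_\nu\,\partial_xL_\mu.$$
We show by induction that $\partial_t^l\Omega\equiv0$ for all $l$. This is clear for $l=0$. Suppose that $E=\partial_t^l\Omega\equiv0$. By (B.3) and (D.2), the leading term of (D.3) reads
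$$\langle H,R\rangle\,\zeta=\langle H,Q_\mu\rangle\,\mathsf N\zeta,\qquad R=\partial_t^l\big(\partial_tL_\mu\,Q_\nu-\partial_tL_\nu\,Q_\mu\big).$$
The terms containing $b$ have dropped out because they sum to $\langle b,E\rangle\zeta\equiv0$.

Thus $\mathsf N\zeta$ is always parallel to $\zeta$, so $\mathsf N=\kappa\,\mathrm{Id}$ and $\langle H,R-\kappa Q_\mu\rangle=0$. By (B.3), $\operatorname{tr}R=0$, while $\operatorname{tr}Q_\mu\ne0$. Now (D.1) gives $\kappa=0$, that is, $\partial_xE\equiv0$. Since $E\equiv0$ and $t(s)$ is nonconstant, it follows that $\partial_tE\equiv0$. This completes the induction.

Next we find an analytic relation between $L_\mu$ and $L_\nu$. Let $\ell(v,s)$ and $\ell'(v,s)$ be their Taylor series at $(t(0)+v,x(s))$, with the constant terms removed. The induction shows that $\Omega(t(s)+v,x(s))=0$ as a formal series. Substituting for $v$ gives $\Omega(t(0)+v,x(s))=0$, and pairing with $\dot x$ yields
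$$\ell_v\ell'_s=\ell_s\ell'_v.$$

The series $\ell(v,0)$ and $\ell'(v,0)$ converge, and the first is nonconstant by Lemma B.3. By Weierstrass division, $\mathbb R\{v\}$ is a finite module over $\mathbb R\{\ell(v,0)\}$. So there is a nonzero convergent series $\Theta$ in two variables such that $\psi=\Theta(\ell,\ell')$ vanishes at $s=0$.

We have $\ell_v\psi_s=\ell_s\psi_v$. If $s^k\psi_k(v)$, with $k\ge1$, were the lowest term of $\psi$, this equation would give $k\,\ell_v(v,0)\psi_k(v)=0$. Hence $\psi=0$. Setting $v=t(s)-t(0)$, we conclude that
$$E=\Theta\big(L_\mu-L_\mu(t(0),x(0)),\ L_\nu-L_\nu(t(0),x(0))\big)\equiv0.$$

Among the nonzero convergent series with this last property, take $\Theta$ of least order at the origin. Its partial derivatives $\Theta_1,\Theta_2$ then do not both vanish along the arc. Since $\partial_xE\equiv0$, equation (D.3) gives $\sigma(E)\equiv0$. Lemma C.5 yields $\Theta_1\mu+\Theta_2\nu=0$ along the arc. So $\mu$ and $\nu$ are linearly dependent.

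**(iv)** Suppose that $y(s)\ne x(s)$. Both arcs are nonconstant by (i). Exchanging the roles of $\mu$ and $\mu'$ if necessary, assume that $\operatorname{ord}(x-x(0))\le\operatorname{ord}(y-y(0))$.

The functional $E=L_\mu(t,x)-L_{\mu'}(t,y)$ and its spatial derivatives vanish along the arc. Since $t(s)$ is nonconstant, $dE\equiv0$. Proposition C.3 gives $a_k[\mu]\equiv0$ for all $k,\zeta,\tau$. Lemma C.5 then gives $\mu=0$, a contradiction. ∎

### D.2 Proofs of Sections 3 and 4

*Proof of Theorems 3.1 and 4.1.* Restrict $t$ to a compact interval in $(0,\infty)$. An infinite set of solutions of a smooth system has an accumulation point, so Lemma C.1 gives a nonconstant arc of solutions. We apply this to $\partial_xL_\mu=0$ together with one further condition.

- With $\det\partial_x^2L_\mu=0$, the arc contradicts Proposition D.1(i). So degenerate critical points occur at only finitely many times.
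- With $t=t_0$, it again contradicts (i). So there are finitely many critical points at each time.
- With $\partial_xL_{\mu'}=0$, part (iii) forces $\mu'=\mu$. So distinct distributions share a critical point at only finitely many times.

It remains to treat critical values, and here we allow $\mu'=\mu$. Suppose that at distinct times $t_j$ there are critical points $x_j$ of $L_\mu$ and $y_j$ of $L_{\mu'}$ with equal values, where $x_j\ne y_j$ if $\mu=\mu'$. Pass to a convergent subsequence.

If $\mu=\mu'$ and the two limit points coincide, then in a convex chart these triples also satisfy
$$\det\int_0^1\partial_x^2L_\mu\big(t,y+\lambda(x-y)\big)\,d\lambda=0,\tag{D.4}$$
because the matrix annihilates $x_j-y_j$. In that case we add (D.4) to the equations.

Lemma C.1 gives a nonconstant arc $(t,x,y)$ of solutions. One of $(t,x)$ and $(t,y)$ is nonconstant, so $t(s)$ is nonconstant by Proposition D.1(i). By (iv), $x(s)=y(s)$. If $\mu\ne\mu'$, this contradicts (iii). If $\mu=\mu'$, then (D.4) contradicts (i). ∎

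*Proof of Theorem 4.2.* Let a finite signed measure $\nu$ annihilate the first family. Then $\partial_xL_\mu=0$ and $L_\nu=0$ at the infinitely many points $(t,x^t_\mu)$, $t\in S$. Lemma C.1 and Proposition D.1(ii) give $\nu=0$.

In the same way, by Proposition D.1(iii), the annihilator of the second family is exactly $\mathbb R\mu$. Both assertions follow from the Hahn–Banach theorem. ∎

*Proof of Proposition 4.3.* Since $L^\infty(\mu)$ is infinite-dimensional, it contains a function $f\ne0$ orthogonal to $1$, to each $\mathbf K^{t_j}(x^{t_j}_\mu,\cdot)$, and to the components of the corresponding gradients. Take $\mu'=(1+\varepsilon f)\mu$.

Each $x^{t_j}_\mu$ remains a critical point with the same value. For small $\varepsilon$ it remains the unique minimizer, because a unique nondegenerate minimum is stable in $C^2$. ∎

### D.3 Proofs of Section 5

*Proof of Theorem 5.1.* The map $\xi\mapsto\big((t,x)\mapsto\mathbf K^t(x,\xi)\big)$ is continuous and bounded into every Sobolev space on $J\times\mathcal M$. By the Hilbert space CLT, $\sqrt n(F_n-F_\mu)$ converges weakly in $C^2(J\times\mathcal M)$, where $F_n$ is the empirical diffusion Fréchet function.

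Near $F_\mu$, the implicit function theorem makes the curves of minimizers and of minima differentiable functions of $F$, uniformly on $J$. Their derivatives in a direction $\dot F$ are $-(\mathrm{Hess}\,F^t_\mu)^{-1}\operatorname{grad}\dot F^t$ and $\dot F^t$, evaluated at $x^t_\mu$. The delta method gives the stated limits.

The map $f\mapsto\mathbb G(f)$ is linear, kills constants, and is continuous from $L^2(\mu)$ to square-integrable random variables. Since $C(\mathcal M)$ is dense in $L^2(\mu)$, the last assertion follows from Theorem 4.2. ∎

*Proof of Corollary 5.2.* Under $\mu$, apply the continuous mapping theorem. Under $\mu'\ne\mu$, Theorem 4.1 gives a time $t\in J$ at which $V^t_{\mu'}\ne V^t_\mu$ and $x^t_\mu$ is not a mean of $\mu'$.

Almost surely, $F^t_n\to F^t_{\mu'}$ uniformly. So $V^t_n\to V^t_{\mu'}$, and $x^t_n$ approaches the compact set of means of $\mu'$. Both statistics therefore grow at least like $\sqrt n$. ∎
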